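# A Short Proof of the Generalization Bounds for Supervised Contrastive Representation Learning under Non-IID Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive representation learning (CRL) trains on tuples assembled from a single labeled sample, so the tuples are dependent. Hieu and Ledent (2025) bounded the excess risk in this setting by making the size and the empirical risk of every class concentrate simultaneously. We give a proof of about a page that needs no simultaneous control. Each class is discounted according to how far the sample falls short of its expected counts. For every sample, this bounds the estimation error by a complexity term plus a sum of sub-Gaussian variables with deterministic weights. One use of Markov's inequality then finishes the proof, with no union bound and no separate treatment of small samples. We recover both main theorems with smaller constants and without the logarithm of the number of classes. The same bound removes the dependence on the probability of the rarest class.

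## 1. Introduction

A representation $f:\mathcal X\to\mathbb R^d$ is useful for classification when it places points of one class close together and other points far away. CRL seeks such a map by comparing an anchor $x$ with a positive $x^+$ from the same class and with $k$ negatives from other classes. Given a loss $\ell:\mathbb R^k\to[0,\mathcal M]$, the cost of a tuple $T=(x,x^+,x_1^-,\dots,x_k^-)$ is

$$
\ell_f(T)=\ell\Big(\big\{f(x)^\top[f(x^+)-f(x_i^-)]\big\}_{i=1}^k\Big).
$$

When all tuples are built from one pool of $N$ labeled points, two difficulties arise. Different tuples share points, and the number of points in each class is random. Hieu and Ledent (2025) overcame both and obtained an excess risk of order $\widetilde N^{-1/2}$, where

$$
\widetilde N=N\min\Big(\frac{\rho_{\min}}2,\frac{1-\rho_{\max}}k\Big)
$$

and $\rho_{\min},\rho_{\max}$ are the smallest and largest class probabilities. Much of their proof goes into constructing an event on which every class is well sampled and well estimated. We show that this event is unnecessary. Our contributions are:

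1. **A deterministic treatment of random class sizes.** One inequality, Eqn. (2), valid for every sample, accounts for wrong class weights, undersampled classes and classes with no tuple at all.
2. **A short proof of both main theorems.** Theorems 5.1 and 5.2 imply the bounds of Hieu and Ledent (2025), including their explicit constants and their data-dependent complexity terms. The only tools are textbook facts about independent variables, stated in Appendix C.
3. **A bound free of the rarest class.** The proof gives each class its own effective sample size. One further line replaces $1/\rho_{\min}$ by the number of classes (Corollary 5.3).

## 2. Related Work

**Concentration of U-statistics.** Hoeffding (1963, Section 5) wrote one- and two-sample U-statistics as averages of means over disjoint blocks, and used convexity to transfer exponential moment bounds to them. Janson (2004) extended this method to partly dependent sums. Uniform versions appear in Usunier et al. (2005) and Clémençon et al. (2008). Clémençon et al. (2016) treat multi-sample and sub-sampled U-statistics with fixed sample sizes. Hieu and Ledent (2026b) use a convex decomposition to study medians of incomplete U-statistics.

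**Generalization in CRL.** Arora et al. (2019) and Lei et al. (2023) study independent tuples. The model, the estimators and the theorems reproved here are due to Hieu and Ledent (2025), and we keep their device of conditioning on one class at a time. Hieu and Ledent (2026a) later observed that rare classes need less accuracy than common ones, and removed $\rho_{\min}$ from the bound. Their Theorem 4.1 assumes $\rho_{\max}\le1/2$ and $N$ at least of order $k^2$, and it uses a worst-case entropy integral. As stated, it therefore does not contain the earlier theorem. They also analyze a different estimator, which we do not consider. We know of no other proof of the 2025 theorems in full generality.

**Origin of the tools.** Lemma A.1 is the familiar triangle inequality for sub-Gaussian scales (see Buldygin and Kozachenko, 2000), proved by the convexity argument of Hoeffding and Janson. Lemma A.2 is the usual Rademacher bound (Bartlett and Mendelson, 2002), kept in exponential form. The binomial estimate in Lemma A.4 is the standard Chernoff computation. Splitting off the common mass of two distributions is borrowed from coupling bounds for total variation. Our contribution is the choice of that common mass in Eqn. (1), and the resulting reduction of the theorem to a single tail bound.

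## 3. Problem Formulation

### 3.1 Problem Set-up

Let $\mathcal C$ be a finite set of classes with probabilities $\rho(c)$. We assume $0<\rho(c)<1$, since otherwise $\widetilde N=0$ and the bounds to be proved are vacuous. Let $\mathcal D_c$ be the law of an input given that its label is $c$, and $\bar{\mathcal D}_c$ its law given that its label is not $c$. For $f$ in a class $\mathcal F$ of representations, set

$$
\mathrm L_{\rm un}(f|c)=\mathbb E_{T\sim\mathcal D_c^2\otimes\bar{\mathcal D}_c^k}\,\ell_f(T),\qquad
\mathrm L_{\rm un}(f)=\sum_{c}\rho(c)\,\mathrm L_{\rm un}(f|c).
$$

The excess risk is $\mathrm{ER}_{\rm un}(\widehat f)=\mathrm L_{\rm un}(\widehat f)-\inf_{f\in\mathcal F}\mathrm L_{\rm un}(f)$. As usual, suprema over $\mathcal F$ are taken to be measurable and empirical minimizers are taken to exist.

### 3.2 The Framework under Non-IID Settings

The learner receives an i.i.d. labeled sample $\mathcal S=\{(x_j,y_j)\}_{j=1}^N$. Put

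$$
I_c=\{j:y_j=c\},\quad N_c^+=|I_c|,\quad N_c^-=N-N_c^+,\quad \widehat\rho(c)=N_c^+/N .
$$

Let $\mathcal T_c$ be the set of tuples formed from an ordered pair of distinct indices in $I_c$ and $k$ distinct indices outside $I_c$. The negatives may be taken in every order or only in increasing order of index. The proof covers both conventions. The largest number of tuples in $\mathcal T_c$ with pairwise disjoint indices is

$$
N_c=\min\big(\lfloor N_c^+/2\rfloor,\lfloor N_c^-/k\rfloor\big).
$$

**The U-statistic.** Let $\mathcal U_N(f|c)$ be the mean of $\ell_f$ over $\mathcal T_c$, or $0$ if $\mathcal T_c$ is empty. Define

$$
\mathcal U_N(f)=\sum_c\widehat\rho(c)\,\mathcal U_N(f|c),\qquad \widehat f_{\mathcal U}\in\arg\min_{f\in\mathcal F}\mathcal U_N(f).
$$

**The sub-sampled risk.** Given $\mathcal S$, draw $c\sim\widehat\rho$ and then a uniform element of $\mathcal T_c$. If $\mathcal T_c$ is empty, return a null tuple whose loss is $0$ for every $f$ (Remark B.1 covers other conventions). The resulting law $\nu$ satisfies $\mathbb E_\nu\ell_f=\mathcal U_N(f)$. Let $\mathcal T_{\rm sub}$ consist of $m$ independent draws from $\nu$. Let $\widehat{\mathcal L}(f)$ be the mean of $\ell_f$ over $\mathcal T_{\rm sub}$, and let $\widehat f_{\rm sub}$ minimize it over $\mathcal F$.

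## 4. Proof Strategy

### 4.1 Discounting Undersampled Classes

The class-wise error

$$
D_c=\sup_{f\in\mathcal F}\big|\mathcal U_N(f|c)-\mathrm L_{\rm un}(f|c)\big|\le\mathcal M
$$

has scale $N_c^{-1/2}$, and $N_c$ is random and may vanish. Instead of bounding $N_c$ from below, we introduce the *fill ratio*

$$
r_c=\min\Big(\frac{N_c^+}{N\rho(c)},\ \frac{N_c^-}{N(1-\rho(c))}\Big). \tag{1}
$$

The two counts cannot both exceed their means, so $0\le r_c\le1$. Both $\rho$ and $\widehat\rho$ give class $c$ mass at least $\rho(c)r_c$. We compare the empirical and population risks on this common mass, and pay $\mathcal M$ on the rest:

$$
\sup_{f\in\mathcal F}|\mathcal U_N(f)-\mathrm L_{\rm un}(f)|\le\sum_c\rho(c)\big[r_cD_c+\mathcal M(1-r_c)\big]. \tag{2}
$$

When a class has too few tuples, the factor $r_c$ is small enough to cancel the growth of $N_c^{-1/2}$. Both terms in the bracket therefore have the deterministic scale $\widetilde N_c^{-1/2}$, where

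$$
\widetilde N_c=N\min\Big(\frac{\rho(c)}2,\frac{1-\rho(c)}k\Big)\ge\widetilde N .
$$

### 4.2 Adding Dependent Errors

For a random variable $X$ and a constant $s>0$, write

$$
X\preceq s\quad\text{if}\quad\mathbb E\,e^{tX}\le2e^{t^2s^2/2}\ \text{ for all }t\ge0 .
$$

By convexity these scales add, whatever the dependence between the variables. We use this one rule to average over families of disjoint tuples, to sum over classes and to include the sub-sampling error. We pass to a probability only in the last line.

## 5. Main Results

**Notations and Settings.** For a list $P=(T_1,\dots,T_n)$ of tuples and independent uniform signs $\sigma_j$, the empirical Rademacher complexity of the loss class is

$$
\widehat{\mathfrak R}_P=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j=1}^n\sigma_j\ell_f(T_j)\Big|.
$$

Let $\mathcal T_c^{\rm iid}$ be the list of $N_c$ disjoint tuples that matches successive pairs in $I_c$ with successive blocks of $k$ indices outside $I_c$.

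**Assumption.** As in Hieu and Ledent (2025), $K_{\mathcal F,c}\ge0$ satisfies

$$
\widehat{\mathfrak R}_{\mathcal T_c^{\rm iid}}\le K_{\mathcal F,c}/\sqrt{N_c}\qquad\text{whenever }N_c\ge1. \tag{3}
$$

It may depend on the sample, for instance through an empirical covering number.

### 5.1 Generalization Bound for the Minimizer of the U-Statistic

**Theorem 5.1** (proved in Appendix A). *Let $\ell:\mathbb R^k\to[0,\mathcal M]$ and assume (3). For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{ER}_{\rm un}(\widehat f_{\mathcal U})\le2\sup_{f\in\mathcal F}|\mathcal U_N(f)-\mathrm L_{\rm un}(f)|\le\mathcal E(\delta),
$$

*where*

$$
\mathcal E(\delta)=\sum_{c\in\mathcal C}\frac{\rho(c)}{\sqrt{\widetilde N_c}}\Big[4K_{\mathcal F,c}+10\,\mathcal M\sqrt{\ln(2/\delta)}\Big].
$$

The main theorem of Hieu and Ledent (2025, Theorem 5.1, with constants in Theorem D.10) bounds the same excess risk by

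$$
\frac8{\sqrt{\widetilde N}}\sum_c\rho(c)K_{\mathcal F,c}+44\,\mathcal M\sqrt{\frac{\ln(8|\mathcal C|/\delta)}{2\widetilde N}}. \tag{4}
$$

Since $\widetilde N_c\ge\widetilde N$ and $10<44/\sqrt2$, the quantity $\mathcal E(\delta)$ never exceeds (4). Their theorem follows.

### 5.2 Generalization Bound for the Minimizer of the Sub-sampled Risk

**Theorem 5.2** (proved in Appendix B). *Under the same hypotheses, for all $m\ge1$, with probability at least $1-\delta$,*

$$
\mathrm{ER}_{\rm un}(\widehat f_{\rm sub})\le\mathcal E(\delta)+4\widehat{\mathfrak R}_{\mathcal T_{\rm sub}}+6\,\mathcal M\sqrt{\frac{\ln(2/\delta)}{2m}} .
$$

The corresponding bound of Hieu and Ledent (2025, Theorems 5.2 and E.1) is (4) with $\delta/2$ in place of $\delta$, plus $4\widehat{\mathfrak R}_{\mathcal T_{\rm sub}}+6\mathcal M\sqrt{\ln(8/\delta)/(2m)}$. It follows term by term.

### 5.3 Generalization Bound without the Rarest Class

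**Corollary 5.3.** *If $K_{\mathcal F,c}\le K$ for every $c$, then in both theorems*

$$
\mathcal E(\delta)\le\Big[4K+10\,\mathcal M\sqrt{\ln(2/\delta)}\Big]\sqrt{\frac{2|\mathcal C|+k/(1-\rho_{\max})}N}.
$$

For $\rho_{\max}\le1/2$ this is the rate $\sqrt{\max(|\mathcal C|,k)/N}$ first obtained by Hieu and Ledent (2026a), where a worst-case entropy integral plays the role of $K$. Here it needs no lower bound on $N$ and carries no factor $\ln|\mathcal C|$.

## 6. Conclusion & Future Work

The generalization bounds for CRL with reused samples follow from one pointwise inequality, Hoeffding's block averaging and standard estimates for independent variables. Any valid estimate of $K_{\mathcal F,c}$ for a particular function class can be substituted as before. The proof never uses the inner-product form of $\ell_f$. It may therefore be useful for other label-constrained risks with random group sizes, such as those of multi-class ranking.

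---

## A. Generalization Bound for the Minimizer of the U-Statistic

### A.1 Exponential Moment Bounds

The relation $X\preceq s$ is preserved when $X$ is decreased. If it holds conditionally with a fixed $s$, then it holds unconditionally.

**Lemma A.1.**

*(i) If $X_i\preceq s_i$ and $a_i>0$ are constants, then $\sum_ia_iX_i\preceq\sum_ia_is_i$, for any joint law of the finitely many $X_i$.*

*(ii) If $X\preceq s$, then $X\le s\sqrt{2\ln(2/\delta)}$ with probability at least $1-\delta$.*

**Proof.** (i) Put $s=\sum_ia_is_i$. By convexity of the exponential,

$$
\mathbb E\,e^{t\sum_ia_iX_i}\le\sum_i\frac{a_is_i}s\,\mathbb E\,e^{tsX_i/s_i}\le2e^{t^2s^2/2}.
$$

(ii) Apply Markov's inequality to $e^{tX}$ with $t=\sqrt{2\ln(2/\delta)}/s$. ∎

For a law $\mu$ on tuples and a list $P$ of $n$ tuples, write

$$
W_\mu(P)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{T\in P}\ell_f(T)-\mathbb E_\mu\ell_f\Big|.
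$$

**Lemma A.2.** *If $P\sim\mu^n$ and $Q\sim\mu^n$, with any joint law, then $\sqrt n\,\big(W_\mu(P)-2\widehat{\mathfrak R}_Q\big)\preceq\frac32\mathcal M$.*

**Proof.** Symmetrization (Lemma C.1) gives $\mathbb EW_\mu(P)\le2\mathbb E\widehat{\mathfrak R}_P=2\mathbb E\widehat{\mathfrak R}_Q$. Hence

$$
W_\mu(P)-2\widehat{\mathfrak R}_Q\le\big[W_\mu(P)-\mathbb EW_\mu(P)\big]+2\big[\mathbb E\widehat{\mathfrak R}_Q-\widehat{\mathfrak R}_Q\big].
$$

Each bracket is a centered function of $n$ independent tuples, and changes by at most $\mathcal M/n$ when one tuple changes. By bounded differences (Lemma C.2), each is $\preceq\mathcal M/(2\sqrt n)$. Apply Lemma A.1(i). ∎

**Lemma A.3.** *For every class $c$, $\ X_c:=\sqrt{N_c}\,D_c-2K_{\mathcal F,c}\preceq\frac32\mathcal M$.*

**Proof.** Condition on the set $I_c$ only. The inputs are then independent, with law $\mathcal D_c$ on $I_c$ and $\bar{\mathcal D}_c$ outside it. If $N_c=0$ then $X_c\le0$, so let $N_c\ge1$.

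Call a list of $N_c$ disjoint tuples from $\mathcal T_c$ a *packing*. Every packing, including $\mathcal T_c^{\rm iid}$, is an i.i.d. sample from $\mu=\mathcal D_c^2\otimes\bar{\mathcal D}_c^k$. Permutations of the indices that preserve $I_c$ act transitively on $\mathcal T_c$, so all tuples lie in equally many packings. Thus $\mathcal U_N(f|c)$ is the average over packings $P$ of the mean of $\ell_f$ on $P$. By the triangle inequality and (3),

$$
X_c\le\operatorname*{average}_{P}\ \sqrt{N_c}\,\big(W_\mu(P)-2\widehat{\mathfrak R}_{\mathcal T_c^{\rm iid}}\big).
$$

Lemmas A.2 and A.1(i) give the claim conditionally on $I_c$, and hence unconditionally. ∎

**Lemma A.4.** *For every class $c$, $\ Y_c:=\sqrt{\widetilde N_c}\,(1-r_c)\preceq1$.*

**Proof.** Let $B\sim\mathrm{Bin}(N,p)$ have mean $\lambda=Np$, and let $t\ge0$. Using $1+u\le e^u$, and then $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$
\mathbb E\,e^{t(1-B/\lambda)}=e^t\big(1-p+pe^{-t/\lambda}\big)^N\le e^{t+\lambda(e^{-t/\lambda}-1)}\le e^{t^2/(2\lambda)} .
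$$

By (1), $e^{t(1-r_c)}$ is the larger of two variables of this form, both with $\lambda\ge\widetilde N_c$. Its expectation is therefore at most $2e^{t^2/(2\widetilde N_c)}$. ∎

### A.2 Proof of the Main Result

**Proof of Theorem 5.1.** We first prove (2). Put $w_c=\rho(c)r_c\le\min(\rho(c),\widehat\rho(c))$. Then

$$
\begin{aligned}
\mathcal U_N(f)-\mathrm L_{\rm un}(f)={}&\sum_cw_c\big[\mathcal U_N(f|c)-\mathrm L_{\rm un}(f|c)\big]\\
&+\sum_c(\widehat\rho(c)-w_c)\,\mathcal U_N(f|c)-\sum_c(\rho(c)-w_c)\,\mathrm L_{\rm un}(f|c).
\end{aligned}
$$

The last two sums both lie between $0$ and $\mathcal M(1-\sum_cw_c)=\mathcal M\sum_c\rho(c)(1-r_c)$. They differ by at most this amount, which gives (2).

Next, the definitions give $r_c^2\widetilde N_c\le r_c\widetilde N_c\le\min(N_c^+/2,N_c^-/k)\le N_c+1$. Since $D_c\le\mathcal M$,

$$
\sqrt{\widetilde N_c}\;r_cD_c\le\sqrt{N_c}\,D_c+\mathcal M=X_c+2K_{\mathcal F,c}+\mathcal M .
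$$

Substitute this in (2), with the deterministic weights $a_c=\rho(c)/\sqrt{\widetilde N_c}$. For every sample,

$$
\sup_{f\in\mathcal F}|\mathcal U_N(f)-\mathrm L_{\rm un}(f)|\le\sum_ca_c(2K_{\mathcal F,c}+\mathcal M)+Z,\qquad Z=\sum_ca_c(X_c+\mathcal MY_c). \tag{5}
$$

Lemmas A.3, A.4 and A.1(i) give $Z\preceq\frac52\mathcal M\sum_ca_c$. By Lemma A.1(ii), with probability at least $1-\delta$ the supremum is at most

$$
\sum_ca_c\Big[2K_{\mathcal F,c}+\mathcal M+\tfrac52\mathcal M\sqrt{2\ln(2/\delta)}\Big]\le\tfrac12\mathcal E(\delta). \tag{6}
$$

The inequality in (6) holds because $\ln(2/\delta)\ge\ln2$ and $1/\sqrt{\ln2}+5/\sqrt2<5$.

Finally, for each $f\in\mathcal F$ we have $\mathcal U_N(\widehat f_{\mathcal U})\le\mathcal U_N(f)$, so $\mathrm L_{\rm un}(\widehat f_{\mathcal U})-\mathrm L_{\rm un}(f)$ is at most twice the supremum. ∎

**Proof of Corollary 5.3.** By the Cauchy–Schwarz inequality,

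$$
\Big(\sum_ca_c\Big)^2\le\sum_c\frac{\rho(c)}{\widetilde N_c}\le\frac1N\sum_c\Big(2+\frac{k\rho(c)}{1-\rho(c)}\Big)\le\frac{2|\mathcal C|+k/(1-\rho_{\max})}N .\qquad∎
$$

## B. Generalization Bound for the Minimizer of the Sub-sampled Risk

**Proof of Theorem 5.2.** Apply Lemma A.2 conditionally on $\mathcal S$, with $\mu=\nu$ and $P=Q=\mathcal T_{\rm sub}$. This gives

$$
Z':=\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal U_N(f)|-2\widehat{\mathfrak R}_{\mathcal T_{\rm sub}}\preceq\frac{3\mathcal M}{2\sqrt m}.
$$

By (5) and the triangle inequality,

$$
\tfrac12\mathrm{ER}_{\rm un}(\widehat f_{\rm sub})\le\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathrm L_{\rm un}(f)|\le2\widehat{\mathfrak R}_{\mathcal T_{\rm sub}}+\sum_ca_c(2K_{\mathcal F,c}+\mathcal M)+Z+Z'.
$$

Lemma A.1(i) gives $Z+Z'\preceq\frac52\mathcal M\sum_ca_c+\frac{3\mathcal M}{2\sqrt m}$. Apply Lemma A.1(ii) and (6). ∎

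**Remark B.1.** When $N_c=0$, the proofs use only that $\mathcal U_N(f|c)\in[0,\mathcal M]$. The null tuple can therefore be replaced by any substitute that keeps the draws i.i.d. given $\mathcal S$, such as a tuple from another class. One defines $\mathcal U_N(f|c)$ to be the conditional mean loss of the substitute, and the argument is unchanged.

## C. Classic Learning Theory Results

We state the two standard facts used above and recall their proofs.

**Lemma C.1** (Symmetrization; Giné and Zinn, 1984). *If $P\sim\mu^n$, then $\mathbb EW_\mu(P)\le2\mathbb E\widehat{\mathfrak R}_P$.*

**Proof.** Let $(T_j')$ be an independent copy of $P=(T_j)$. Jensen's inequality gives $\mathbb EW_\mu(P)\le\mathbb E\sup_f|\frac1n\sum_j(\ell_f(T_j)-\ell_f(T_j'))|$. Swapping $T_j$ and $T_j'$ preserves the joint law, so the $j$-th summand may be multiplied by $\sigma_j$. Apply the triangle inequality. ∎

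**Lemma C.2** (Bounded differences; McDiarmid, 1989). *Let $G$ be a function of $n$ independent variables that changes by at most $b$ when any one of them changes. Then $\mathbb E\,e^{t(G-\mathbb EG)}\le e^{nt^2b^2/8}$ for all real $t$.*

**Proof.** Hoeffding's lemma (Hoeffding, 1963) states that a centered variable $V$ confined to an interval of length $b$ satisfies $\mathbb E\,e^{tV}\le e^{t^2b^2/8}$. Reveal the variables one at a time. Given the past, each increment of the conditional expectation of $G$ is such a variable. Apply Hoeffding's lemma $n$ times. ∎

## D. Further Discussions

### D.1 Comparison with the Proof of Hieu and Ledent (2025)

Both proofs use Hoeffding's block averaging, symmetrization, bounded differences and a binomial estimate. The table lists the steps of the earlier proof that are no longer needed. Numbers in the middle column refer to that paper.

| Task | Hieu and Ledent (2025) | This paper |
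|---|---|---|
| Class-wise error | Symmetrization inside a convex function (D.4, F.6), concentration jointly in data and signs (F.9), and conversion of tails to moments, then to exponential moments, then back to tails (F.8, D.5) | Symmetrization in expectation, with exponential moments kept throughout |
| Random class sizes | Two-sided Chernoff bounds for all classes at once (D.6), then high-probability lower bounds on every $N_c$ (D.7, D.9) | The pointwise inequality (2) and Lemma A.4 |
| Small samples | Separate arguments below a threshold on $N$ (D.8, D.10) | No threshold |
| Combining the errors | Three union bounds over classes and two more to merge events | Lemma A.1(i), then one tail bound |

### D.2 Why Block Averaging Is Kept

One might try to shorten Lemma A.3 by applying bounded differences directly to $D_c$. Each of the $N_c^-$ negatives appears in a fraction $k/N_c^-$ of the tuples, so this gives fluctuations of order $\mathcal Mk/\sqrt{N_c^-}$. The theorem requires $\mathcal M\sqrt{k/N_c^-}$. That shortcut loses a factor $\sqrt k$, which averaging over packings avoids.
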